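# Can Geo-Cuts Get Area Without Flux, or Periodic Grids and Sections of Zonoids

Claude

*Autonomous unpublished manuscript*

## Abstract

Kolmogorov and Boykov showed that a cut metric on a regular 2D grid has two independent parts. Length comes from symmetric edge weights and can approximate any convex symmetric metric. Flux comes from antisymmetric weights. In 3D, regular grids miss most symmetric metrics. We ask whether weights with a fixed period repair this, and whether the repair needs flux.

With flux, an elementary checkerboard construction approximates every convex metric in every dimension. Our main result is that in dimensions $d\ge3$ no fixed period approximates all symmetric metrics without flux, however large the neighborhoods are. Suppose there are $m\ge2$ nodes per period, and antisymmetric weights are at most $1-1/\beta$ times the symmetric ones. Then the worst-case error lies between two negative powers of $m\beta$.

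The obstruction extends beyond graphs. For $d\ge3$, a Baire-typical symmetric convex body in $\mathbb R^d$ is not a central section of any finite-dimensional zonoid. For 3D metrics with a fixed ellipticity constant (at least 4), the worst-case zonoid dimension needed for accuracy $\varepsilon$ lies between $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ and $\log^3(1/\varepsilon)$, up to constants. For $d\ge4$ it is at least a power of $1/\varepsilon$.

## 1. Introduction and Motivation

Geo-cuts [2] minimize surface functionals by computing a minimum cut on a grid. Kolmogorov and Boykov [11] determined which functionals arise on regular 2D grids: length in a convex symmetric metric, plus flux of a vector field. In particular, length never requires directed edges. They conjectured that 3D grids can likewise represent area in any convex symmetric metric.

For translation-invariant weights there is a known obstruction. The Wulff shape of such a grid is a sum of segments, so only *zonoids*, the limits of such sums, can be approximated. Every symmetric convex body in the plane is a zonoid, but the octahedron is not [3, 17]. The natural next attempt is to let the weights repeat with some fixed period, while still allowing arbitrarily large neighborhoods.

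**Flux on periodic grids:** On a regular grid, antisymmetric weights only translate the Wulff shape. On a periodic grid they can oscillate with zero mean, and can then change the area that the grid measures. This suggests a question that does not arise in the plane: at a fixed period, is flux *necessary* for representing symmetric area? We show that it is. Moreover, as the accuracy grows, flux must almost cancel the symmetric weight on some edges.

**Summary of contributions:** All metrics in this paper are independent of position. Let $\mathrm{err}_d(m,\beta)$ be the worst relative error, over symmetric metrics, of the best grid with at most $m$ nodes per period and imbalance at most $\beta$. Imbalance is defined in Section 2, and $\beta=1$ means that the grid is undirected. In the plane this error is zero [11]. For $d\ge3$ and $m\ge2$ we prove

$$c\,(m\beta)^{-27}\ \le\ \mathrm{err}_d(m,\beta)\ \le\ C\min\left\{m^{-\frac1{d(d+1)}},\ \beta^{-\frac2{d-1}}\right\},\tag{1}$$

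where $c,C>0$ depend only on $d$. The lower bound is our main result. It places no restriction on the number or the length of edges. Each smooth elliptic metric can be approximated without flux at a period that depends on the metric but not on the accuracy. For a Baire-typical symmetric metric there is no such period.

We also study arbitrary sums of absolute values with auxiliary variables, whose Wulff shapes are sections of zonotopes. For $d\ge3$, no fixed number of variables approximates all symmetric metrics. For elliptic metrics with a fixed constant $\kappa\ge4$, dimension three is critical. The number of auxiliary variables needed is zero in 2D, unbounded but polylogarithmic in $1/\varepsilon$ in 3D, and at least a power of $1/\varepsilon$ in higher dimensions.

**Related work:** Chambolle and Kreutz [7] proved the formula for periodic cut metrics that we use. The closest work is that of Braides and Chambolle [3]. They introduced zonoids of higher order, arising from undirected systems of a given period. Using [4], they showed that the union over all periods is dense among symmetric bodies. To our knowledge, it was not known whether one period is already dense. We show that each is nowhere dense when $d\ge3$. Zero-mean periodic forcing in the continuum is studied in [6].

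For fixed $D\ge2$, approximating a zonoid in $\mathbb R^D$ within $\varepsilon$ takes on the order of $\varepsilon^{-2(D-1)/(D+2)}$ segments in the worst case [1, 13, 18]; see [15] for the dependence on $D$. Describing a convex body in $\mathbb R^d$ takes at least on the order of $\varepsilon^{-(d-1)/2}$ bits [8]. Comparing these exponents rules out a universal $D$ when $d\ge5$. For $d=3$ it says nothing even about $D=4$. We instead sample terms by sensitivity, an idea from [12], after removing a different linear function on each small cap of normals. The new ingredient is a bound on the resulting total sensitivity. Counting short descriptions of extended formulations is an idea used in [16].

**Organization of the paper:** Section 2 defines periodic cut metrics. Section 3 prepares the lower bound, which is proved in Section 4. Section 5 gives the graph constructions. Section 6 constructs sections of zonotopes in 3D.

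## 2. Theoretical Framework in N-D

A *metric* is a convex, positively homogeneous function $\varphi:\mathbb R^d\to\mathbb R$ of degree one that is positive away from the origin. For a unit vector $\nu$, it gives the cost per unit area of a surface with outward normal $\nu$. It is *symmetric* if $\varphi(-\nu)=\varphi(\nu)$. Its *Wulff shape* is $\{p:\langle p,\cdot\rangle\le\varphi\}$. We say that $g$ is *within $\varepsilon$* of $\varphi$ if $|g-\varphi|\le\varepsilon$ on the unit sphere. Limits of metrics are taken in this sense.

The nodes of a *periodic grid* form $m$ classes, each a translate of a lattice $\Lambda$. Directed edges have nonnegative $\Lambda$-invariant weights $w_{pq}$, and each node has finitely many edges. A pixel grid with period $T$ in every coordinate has $m=T^d$.

Consider cuts that follow the plane $\nu^\perp$ near the boundary of a large cube. By [7, Proposition 2.6], after a linear change of coordinates, their minimal cost per unit area tends to the *cut metric*

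$$g(\nu)=\frac1{|\Lambda|}\min_u\sum_{p\to q}w_{pq}\big(\langle q-p,\nu\rangle+u_q-u_p\big)^+.\tag{2}$$

Here $|\Lambda|$ is the volume of a period, the sum runs over edges modulo $\Lambda$, and $u$ assigns one real number to each class.

Following [11], put $w^\pm=\frac12(w_{pq}\pm w_{qp})$. Two opposite edges together contribute

$$w^+|t|+w^-t,\qquad t=\langle q-p,\nu\rangle+u_q-u_p.$$

The weights $w^-$ are the discrete flux. The grid has *imbalance at most $\beta$*, where $\beta\ge1$, if $|w^-|\le(1-1/\beta)w^+$ on every edge. Finally,

$$\mathrm{err}_d(m,\beta)=\sup_\varphi\ \inf_g\ \max_{|\nu|=1}\left|\frac{g(\nu)}{\varphi(\nu)}-1\right|,$$

where $\varphi$ ranges over symmetric metrics, and $g$ over cut metrics with at most $m$ classes and imbalance at most $\beta$.

## 3. Preliminaries

Throughout, $\ell=\ln(1/\varepsilon)$. We often use Auerbach's lemma: every finite-dimensional normed space has a basis of unit vectors in which the coordinates of each vector are bounded in absolute value by its norm.

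### 3.1 From Grids to Models

**Definition 3.1.** *A* model *of dimension $D$ and imbalance at most $\beta$ consists of finitely many linear forms $f_e$, and a linear form $\lambda$, in $x=(\nu,u)\in\mathbb R^d\times\mathbb R^{D-d}$, such that*

$$|\lambda|\le(1-1/\beta)N,\qquad\text{where } N(x)=\sum_e|f_e(x)|.$$

*Its energy is $H=N+\lambda$, and its value is $g(\nu)=\min_uH(\nu,u)$.*

Thus $N/\beta\le H\le2N$. A grid with $m$ classes gives a model of dimension $d+m$. Grouping its edges by the classes of their endpoints shows that its forms lie in at most $m^2$ subspaces, each of dimension at most $d+1$.

If $\beta=1$, the Wulff shape of $g$ is the section of the zonotope $\sum_e[-f_e,f_e]$ by $\mathbb R^d\times\{0\}$. Hence the support function of any central section of a $D$-dimensional zonoid is a limit of values of such models.

### 3.2 Elliptic Metrics and a Test Family

For a metric that is differentiable away from the origin, put $S(x,y)=\varphi(x)-\langle\nabla\varphi(y),x\rangle$.

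**Definition 3.2.** *Such a metric is* $\kappa$-elliptic *if it is symmetric and, for all unit vectors $x,y$,*

$$\kappa^{-1}|x-y|^2\le S(x,y)\le\kappa|x-y|^2,\qquad|\nabla\varphi(x)-\nabla\varphi(y)|\le\kappa|x-y|.$$

The Euclidean metric is 2-elliptic. We call a metric *smooth* if it is $C^\infty$ away from the origin. Smooth elliptic metrics are dense among symmetric metrics: average over small rotations and add a small multiple of $|\cdot|$.

Fix a smooth $\kappa$-elliptic metric $\varphi_0$. We perturb it by bumps, in the manner of [8]. Let $h=A\sqrt\varepsilon$, and choose $n\ge ch^{-(d-1)}$ unit vectors $\nu_i$ so that the points $\pm\nu_i$ are $2h$-separated. Let $b_i$ be a smooth even bump on the sphere, supported within distance $h$ of $\pm\nu_i$, with $0\le b_i\le b_i(\nu_i)=1$ and $C^2$ norm $O(h^{-2})$. Extend it homogeneously and define

$$\varphi_\sigma=\varphi_0+10\varepsilon\sum_i\sigma_ib_i,\qquad\sigma\in\{0,1\}^n.\tag{3}$$

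The perturbation has $C^2$ norm $O(A^{-2})$. It therefore changes $S(x,y)$ by $O(A^{-2})|x-y|^2$ and the Lipschitz constant of the gradient by $O(A^{-2})$. Since $S\ge0$ implies convexity, a large constant $A$ makes every $\varphi_\sigma$ a $2\kappa$-elliptic metric. Then $n\ge c\,\varepsilon^{-(d-1)/2}$.

### 3.3 Flat Pairs

Suppose that $N$ is a norm on $\mathbb R^D$, with dual norm $\|\cdot\|$, and discard zero forms. For an Auerbach basis $v_i$ we have $\|f_e\|\le\sum_i|f_e(v_i)|$. Summing over $e$ gives

$$\sum_e\|f_e\|\le D.\tag{4}$$

Define

$$\Delta_e(x,x')=|f_e(x)|+|f_e(x')|-|f_e(x+x')|.$$

This equals $2\min(|f_e(x)|,|f_e(x')|)$ if the two values have opposite signs, and is zero otherwise. Given $R,\eta>0$, call a pair *flat* if

$$N(x),N(x')\le R,\qquad\sum_e\Delta_e(x,x')\le\eta.$$

The *sensitivity* $\tau_e$ is the maximum of $\Delta_e$ over flat pairs. By (4),

$$\sum_e\tau_e\le2RD.\tag{5}$$

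When $\eta$ is small, much more is true.

**Lemma 3.3.** *If the forms $f_e/\|f_e\|$ can be divided into $J$ sets of diameter at most $\delta$, then*

$$\sum_e\tau_e\le J\eta+4\delta RD.$$

*Proof.* On any flat pair, the quantities $\Delta_e/\|f_e\|$ for two forms in the same set differ by at most $2\delta R$. The same therefore holds for $\tau_e/\|f_e\|$. In each set choose one form, and a flat pair $(x,x')$ attaining its sensitivity. Every $e$ in that set satisfies

$$\tau_e\le\Delta_e(x,x')+4\delta R\|f_e\|.$$

The first terms sum to at most $\eta$ over the set. Now sum over the sets and use (4). □

For $\delta\le1$, the unit sphere of a $k$-dimensional normed space can be divided into at most $2k(5/\delta)^{k-1}$ sets of diameter at most $\delta$. To see this, take a maximal $\delta/2$-separated set and compare the volume of its $\delta/4$-balls with that of the shell with radii $1\pm\delta/4$. We may therefore take

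$$J\le2D(5/\delta)^{D-1}\ \text{ for any model},\qquad J\le8m^2(5/\delta)^3\ \text{ for a 3D grid}.\tag{6}$$

## 4. Limits of Approximation at Bounded Imbalance

We show that a small model close to $\varphi_0$ has a short description. The test family contains too many metrics for all of them to have one.

**Theorem 4.1.** *Let $d\ge3$ and let $\varphi_0$ be a smooth elliptic metric. There is $c>0$ such that the following holds for all sufficiently small $\varepsilon$. Suppose every metric (3) is within $\varepsilon$ of the value of a model of dimension at most $D$ and imbalance at most $\beta$. Then*

*(a) $D\ln(D\beta\ell)\ge c\,\ell$;*

*(b) $D^6\beta\ge c\,\varepsilon^{-(d-3)/2}\ell^{-3}$;*

*(c) if $d=3$ and the models are grids with at most $m$ classes, then $m^{26}\beta^3\ge c\,\varepsilon^{-1}\ell^{-13}$.*

*Proof.* In (c), take $D=m+3$. We may assume $D\le\varepsilon^{-(d-1)/4}$ and $\beta\le\varepsilon^{-d}$, since otherwise all conclusions hold. Let $K\ge1$ be a constant to be chosen later. Until then, $c$ and $C$ depend only on $d$ and $\varphi_0$, and $\varepsilon$ is small in terms of $K$ as well.

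Fix $\sigma$ and a model for it. Its value $g$ is within $11\varepsilon$ of $\varphi_0$.

*Coordinates.* If $N(\nu,u)=0$, then $g(\nu)=0$ and so $\nu=0$. We can therefore factor out the kernel of $N$ and assume that $N$ is a norm.

Subtract a linear function of $\nu$ from $u$ so that $u=0$ is optimal at each coordinate vector of $\mathbb R^d$. Then $N(\nu,0)\le C\beta|\nu|$. Use an Auerbach basis in the $u$-space. For $x=(\nu,u)$ we get

$$|\nu|\le Cg(\nu)\le CN(x),\qquad|u|_\infty\le N(0,u)\le C\beta N(x),\qquad N(x)\le C\beta D|x|_\infty.\tag{7}$$

*Localization.* Put $r^2=(KD\ell)^{2/(d-1)}\varepsilon$. Then $r\le1$, and $\varepsilon\le r^2\le KD\ell\varepsilon$. Cover the sphere, independently of $\sigma$, by

$$n_{\rm cap}\le C\,\frac{\varepsilon^{-(d-1)/2}}{KD\ell}$$

closed caps of radius $r$. For the cap with center $y$, let $X_y$ be the convex hull of all $(\nu,u)$ with $\nu$ in the cap and $H(\nu,u)\le g(\nu)+3\varepsilon$. This set is compact, and on it $N\le\beta H\le R:=C\beta$.

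Let $p=(1-C\varepsilon)\nabla\varphi_0(y)$. The convex function $H(\nu,u)-\langle p,\nu\rangle$ is nonnegative everywhere, because $g\ge(1-C\varepsilon)\varphi_0$. By ellipticity it is at most $Cr^2$ on $X_y$. Also,

$$\sum_e\Delta_e(x,x')=H(x)+H(x')-H(x+x'),$$

and subtracting a linear form from $H$ does not change the right side. Thus every pair in $X_y$ is flat, with

$$\eta:=CKD\ell\varepsilon\ge\varepsilon.$$

We define sensitivities using these $R$ and $\eta$. They do not depend on the cap.

Let $z$ be the centroid of $X_y$ in its affine hull. Choose signs $s_e=\pm1$ with $s_ef_e(z)\ge0$, and put $\rho_e=|f_e|-s_ef_e\ge0$. We use Minkowski's classical fact that a $k$-dimensional convex body $X$ with centroid at the origin satisfies $-X\subset kX$. It shows that, for $x\in X_y$, the point $x'=z+(z-x)/D$ also lies in $X_y$.

If $s_ef_e(x)=-a<0$, then $\rho_e(x)=2a$ and $s_ef_e(x')\ge a/D$. Otherwise $\rho_e(x)=0$. In both cases $\rho_e(x)\le D\Delta_e(x,x')$. Consequently,

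$$\rho_e(x)\le D\tau_e,\qquad\sum_e\rho_e(x)\le D\eta\qquad(x\in X_y).\tag{8}$$

*One sample for all caps.* Let $q_e=\min(1,M\tau_e)$, with $M$ chosen below. Independently for each $e$, set $\omega_e=1/q_e$ with probability $q_e$, and $\omega_e=0$ otherwise. For each cap define

$$F_y=H+\sum_e(\omega_e-1)\rho_e=\sum_e\omega_e|f_e|+\lambda_y,$$

where $\lambda_y=\lambda-\sum_e(\omega_e-1)s_ef_e$. The function $F_y$ is convex, and only its linear term depends on the cap.

Fix $x\in X_y$. Terms with $q_e\in\{0,1\}$ contribute nothing to $F_y(x)-H(x)$. The other terms have mean zero. By (8), each is bounded by $D/M$, and their total variance is at most $D^2\eta/M$. Bernstein's inequality gives

$$\Pr\big[\,|F_y(x)-H(x)|>\varepsilon/2\,\big]\le2\exp\left(-\frac{M\varepsilon^2}{10D^2\eta}\right).$$

Choose an $\varepsilon/(20D)$-net, in the norm $N$, in each $X_y$. Together these nets have at most $\varepsilon^{-CD}$ points. For $M=CD^3\ell\eta/\varepsilon^2$, the error is at most $\varepsilon/2$ at all of them with probability greater than $1/2$.

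Let $n_{\rm s}$ count the nonzero $\omega_e$. By Markov's inequality and (4), with probability at least $1/2$,

$$n_{\rm s}\le4M\sum_e\tau_e,\qquad\sum_e\omega_e\|f_e\|\le4D.\tag{9}$$

Fix an outcome with all these properties. Then $F_y-H$ is $10D$-Lipschitz for $N$, so $|F_y-H|\le\varepsilon$ on every $X_y$.

*Encoding.* Let $\nu$ lie in the cap of $y$, and put $G=\{u:H(\nu,u)\le g(\nu)+3\varepsilon\}$. The minimum of $F_y(\nu,\cdot)$ over $G$ is within $\varepsilon$ of $g(\nu)$. On the boundary of $G$ we have $F_y\ge g(\nu)+2\varepsilon$. By convexity, the minimum over $G$ is therefore the global minimum. By (7), it is attained in a fixed box $|u|_\infty\le C\beta^2$.

Write down the dimension, the $n_{\rm s}$ sampled forms $\omega_ef_e$, and the $n_{\rm cap}$ forms $\lambda_y$. By (5), (7) and (9), the number of these forms and the sizes of their coefficients are at most $\varepsilon^{-C}$. Rounding each coefficient to $C\ell$ bits thus changes $F_y$ by at most $\varepsilon$ for unit $\nu$ and $u$ in the box.

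Minimizing the rounded functions over the box recovers $g$ within $2\varepsilon$. It therefore recovers each $\varphi_\sigma(\nu_i)$ within $3\varepsilon$, which determines $\sigma$. The length of this description is at most

$$CD\ell\,(n_{\rm s}+n_{\rm cap})\le\frac{CKD^5\ell^3}{\varepsilon}\sum_e\tau_e+\frac CK\,\varepsilon^{-(d-1)/2}.$$

*Counting.* Fix $K$ so that the last term is at most $n/2$. Some $\sigma$ needs at least $n$ bits, so its model satisfies

$$\sum_e\tau_e\ \ge\ \frac{c\,\varepsilon^{-(d-3)/2}}{D^5\ell^3}.\tag{10}$$

Together with (5), this proves (b).

Now apply Lemma 3.3 with $\delta=c'/(D^6\ell^3\beta)$. For small $c'$, the term $4\delta RD$ is at most half the right side of (10). Hence

$$J\ge\frac{c}{D^6\ell^4\varepsilon}.$$

The first bound in (6) gives (a) after taking logarithms. The second gives $J\le Cm^{20}\ell^9\beta^3$, and hence (c). □

**Corollary 4.2.** *Let $d\ge3$.*

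*(1) The lower bound in (1) holds for all $m,\beta\ge1$, even if only 4-elliptic metrics are to be approximated.*

*(2) For fixed $D$ and $\beta$, the symmetric metrics that are limits of values of models form a nowhere dense set. In particular, a Baire-typical origin-symmetric convex body in $\mathbb R^d$ is not a central section of any finite-dimensional zonoid.*

*(3) For small $\varepsilon$, approximating all 4-elliptic metrics within $\varepsilon$ by models with $\beta=1$ requires dimension at least $c\,\ell/\ln\ell$ when $d=3$, and at least $c\,\varepsilon^{-(d-3)/12}\ell^{-1/2}$ when $d\ge4$.*

*Proof.* For part (1), take $\varphi_0=|\cdot|$. Theorem 4.1(c) for $d=3$, or (b) for $d\ge4$, shows that approximating the whole test family requires $m\beta\ge c\,\varepsilon^{-1/27}$. This fails for $\varepsilon=c'(m\beta)^{-27}$ with $c'$ small. On the test family, absolute and relative errors are comparable.

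For part (2), fix any smooth elliptic $\varphi_0$. Conclusion (a) fails for small $\varepsilon$. So some metric within $10\varepsilon$ of $\varphi_0$ lies outside the closed set in question. Such $\varphi_0$ are dense, so the set is nowhere dense. Taking the union over $D$, with $\beta=1$, gives the statement about zonoids.

Part (3) follows from (a) and (b) with $\varphi_0=|\cdot|$. □

By duality, part (2) also says that a typical three-dimensional normed space is not isometric to a quotient of any finite-dimensional subspace of $L_1$.

## 5. Summary of Graph Constructions

**Area with flux:** Two classes suffice. The construction rests on a standard linear programming formula for the largest of several numbers [14]. Call a vector in $\mathbb Z^d$ even or odd according to its coordinate sum.

**Theorem 5.1.** *Let $\mathcal N$ be a finite set of odd vectors whose convex hull contains the origin in its interior. There is a grid on $\mathbb Z^d$ with two classes and cut metric $\max_{z\in\mathcal N}\langle z,\nu\rangle$. If $\mathcal N=-\mathcal N$, it can be chosen with translation-invariant $w^+$ and imbalance $|\mathcal N|/2$.*

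*Proof.* Choose $b_z>0$ with $\sum b_z=1$ and $\sum b_zz=0$. For even $p$ and $z\in\mathcal N$, give $p\to p+z$ weight $2(1-b_z)$, and give the reverse edge weight $2b_z$. The even lattice has $|\Lambda|=2$. Set the auxiliary value to $0$ on even nodes and to $u$ on odd nodes. Since $(1-b)t^++b(-t)^+=t^+-bt$, formula (2) becomes

$$g(\nu)=\min_u\Big[\sum_{z\in\mathcal N}(\langle z,\nu\rangle+u)^+-u\Big].$$

The bracket is at least $\max_z\langle z,\nu\rangle$, with equality when $-u$ equals this maximum. If $\mathcal N=-\mathcal N$, take $b_z=1/|\mathcal N|$. Then $w^+=1$ and $|w^-|=1-2/|\mathcal N|$. □

In the symmetric case, the cut cost is that of a regular undirected grid with t-links of weight $|\mathcal N|-2$, joined alternately to the source and the sink.

To approximate any metric, approximate its Wulff shape by a polytope, enlarge the polytope, round its vertices to odd vectors, and rescale the weights. Adding the nearest neighbors to $\mathcal N$ makes the grid connected. A symmetric body, placed in John's position, has a symmetric approximating polytope with $O(k)$ vertices and relative error $O(k^{-2/(d-1)})$ [5]. This proves the upper bound in (1) in terms of $\beta$.

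**Area without flux:** Here we use a periodic version of the cell complexes of Kirsanov and Gortler [10]. The qualitative density statement is known [3, 4].

**Theorem 5.2.** *We have $\mathrm{err}_d(m,1)\le Cm^{-1/(d(d+1))}$, where $C$ depends only on $d$.*

*Proof.* The class of periodic grids is invariant under linear maps, so by John's theorem we may assume $|\nu|\le\varphi(\nu)\le\sqrt d\,|\nu|$. Slice space by the hyperplanes $\langle a,x\rangle\in\mathbb Z$, for all nonzero $a\in\mathbb Z^d$ with $|a|_\infty\le k$. Only $O(k^{d+1})$ of them meet the unit cube, so there are $O(k^{d(d+1)})$ cells modulo $\mathbb Z^d$.

Put a node in each cell. For a facet $F$ with unit normal $n_F$, join the two adjacent nodes by an undirected edge of weight $|F|\varphi(n_F)$. A competitor in (2) is then a function $U$, constant on cells, with $U-\langle\nu,\cdot\rangle$ periodic. Let $[U]_F$ be its jump across $F$ in the direction $n_F$. The mean gradient of $U$ is $\nu$, so its energy is

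$$\sum_F\varphi\big(|F|\,[U]_F\,n_F\big)\ \ge\ \varphi\Big(\sum_F|F|\,[U]_F\,n_F\Big)=\varphi(\nu).$$

Equality holds for $\nu=a$ and $U(x)=\lfloor\langle a,x\rangle\rfloor$. Thus $g\ge\varphi$, with equality at all chosen vectors $a$, including the coordinate vectors. If $|\nu|_\infty=k$, round $\nu$ to such a vector. Subadditivity gives $g(\nu)\le\varphi(\nu)+C$, which is a relative error of $O(1/k)$. □

**Smooth metrics:** For a single smooth elliptic metric, the period need not grow with the accuracy.

**Theorem 5.3.** *For each smooth elliptic metric $\varphi$ there is an $m$ such that $\varphi$ is a limit of cut metrics of undirected grids with $m$ classes.*

*Proof.* Let $\mathcal U$ be the set of functions that are such limits for some $m$. By taking $\Lambda$ fine enough, we may replace the displacements $q-p$ in (2) by arbitrary real vectors, and allow parallel edges and loops. Hence $\mathcal U$ contains the support functions of centered zonoids. It is closed under rotations, and disjoint unions show that it is closed under finite positive combinations.

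Take an undirected grid. Add a Gaussian vector of covariance $s^2I$ to each displacement, and average the energy before minimizing over $u$. Discretizing the Gaussian shows that the resulting function $g_s$ lies in $\mathcal U$. For $\nu\ne0$ the averaged energy is smooth. It is also coercive in $u$, with positive definite Hessian, modulo those $u$ that are constant on components of the graph of classes. By the implicit function theorem, $g_s$ is smooth. As $s\to0$, it tends to $g$. By Theorem 5.2, smooth members of $\mathcal U$ therefore approximate every symmetric metric uniformly.

They also approximate every smooth symmetric metric $\psi$ in any given $C^k$ norm. Indeed, averaging against a smooth probability density on $SO(d)$, concentrated near the identity, changes $\psi$ little in $C^k$. For a fixed density, averaging is bounded from $C^0$ to $C^k$. So $\psi$ is close in $C^k$ to the average of a smooth member of $\mathcal U$. Riemann sums for that average lie in $\mathcal U$ and converge in $C^k$.

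The cosine transform $f\mapsto\int|\langle\theta,\cdot\rangle|f(\theta)\,d\theta$ is a continuous bijection of the even $C^\infty$ functions on the sphere [17, Section 3.5], so its inverse is continuous. Hence, for some $k$, every smooth even function sufficiently close in $C^k$ to a given positive constant is the transform of a positive function. It is then the support function of a zonoid.

By ellipticity, $\psi=\varphi-a|\cdot|$ is a metric for small $a>0$. Choose a smooth $g\in\mathcal U$ close enough to $\psi$ in $C^k$. Then $\varphi-g$ is the support function of a zonoid, and so $\varphi\in\mathcal U$. □

## 6. Sections of Zonoids in 3D

In 3D, Theorem 4.1 gives a polynomial bound for grids but only a nearly logarithmic one for general models. This difference is real. We factor the function $S$, as in Yannakakis's approach to extended formulations [19]. We split it into near and far parts at successive scales, as in multipole methods [9].

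**Theorem 6.1.** *Fix $\kappa$. For all sufficiently small $\varepsilon$, every $\kappa$-elliptic metric on $\mathbb R^3$ is within $\varepsilon$ of the value of a model with $\beta=1$ and dimension at most $C\ell^3$, where $C$ depends only on $\kappa$.*

*Proof.* All constants in this proof depend only on $\kappa$. Let $r=c/\sqrt\ell$ with $c$ small. Partition the sphere into $O(\ell)$ sets $\Omega$, each within distance $r$ of a unit vector $o$.

For each $\Omega$ we construct a space $V$ of bounded functions on $\Omega$, of dimension $O(\ell^2)$, containing $\varphi$ and the affine functions. We also construct finitely many nonnegative *generators* $f_e\in V$ such that:

- $\sum_ef_e\le\varphi$ on $\Omega$;
- for each unit $y$ with $\langle\nabla\varphi(y),o\rangle\ge0$, the function $S(\cdot,y)$ is uniformly within $\gamma=C\varepsilon^4$ of some $\sum_ea_ef_e$ with $0\le a_e\le2$.

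*Why this suffices.* Add the generator $\varphi-\sum f_e$, always with coefficient $a_e=0$. Then $\langle\nabla\varphi(y),\cdot\rangle=\varphi-S(\cdot,y)$ is within $\gamma$ of $\sum(1-a_e)f_e$. Next add $\gamma$ times an Auerbach basis of $V$ for the supremum norm. Now, on $\Omega$,

$$\sum_e|f_e|\le\varphi+\varepsilon,\qquad\langle\nabla\varphi(y),\cdot\rangle=\sum_es_ef_e\quad\text{for some }|s_e|\le1.\tag{11}$$

By symmetry, the second statement holds for every unit $y$.

Extend all functions by zero outside their own $\Omega$. The direct sum $\mathcal V$ of the spaces $V$ has dimension $O(\ell^3)$, and (11) holds on the whole sphere. For $\mu\in\mathcal V^*$, put $N(\mu)=\sum_e|\mu(f_e)|$, and define $\nu(\mu)\in\mathbb R^3$ by $\langle p,\nu(\mu)\rangle=\mu(\langle p,\cdot\rangle)$. Completing $\nu(\mu)$ to a coordinate system gives a model.

Taking $\mu$ to be evaluation at a unit vector shows that $g\le\varphi+\varepsilon$ on the sphere. Conversely, (11) gives $N(\mu)\ge\langle\nabla\varphi(y),\nu(\mu)\rangle$ for all $y$, so $g\ge\varphi$.

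It remains to construct the generators. We use the identity

$$S(x,y)=S(x,z)+\langle\nabla\varphi(z)-\nabla\varphi(y),x-z\rangle+S(z,y).\tag{12}$$

*Distant $y$.* Let $h_0=2\kappa^2r$, and suppose $|y-o|>h_0$. Put $a=\nabla\varphi(o)-\nabla\varphi(y)$. By (12),

$$S(x,y)=S(x,o)+\sum_i|a_i|\big(r+\operatorname{sign}(a_i)(x-o)_i\big)+\big(S(o,y)-r|a|_1\big).$$

Ellipticity shows that $|a_i|\le2\kappa$ and that the last term is nonnegative. That term is at most $\varphi(o)$, because $\langle\nabla\varphi(y),o\rangle\ge0$. Thus the generators

$$S(\cdot,o),\qquad\kappa\big(r\pm(x-o)_i\big),\qquad\varphi(o)/2$$

handle all distant $y$. Their sum is at most $\varphi(o)/2+Cr$.

*Truncations for nearby $y$.* Let $L=\lceil\ell\rceil$ and $h_j=h_0(8\kappa)^{-j}$ for $0\le j\le L$. Put $P_0=\{o\}$. For $j\ge1$, let $P_j$ be a maximal $h_j$-separated subset of the cap $|y-o|\le h_0$. Then $|P_j|\le C(h_0/h_j)^2$. For $y$ in this cap, choose $z_j(y)\in P_j$ within distance $h_j$ of $y$.

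Color $P_j$ with $O(1)$ colors so that points of equal color are at least $(8\kappa+4)h_j$ apart. Since $|P_j|\le\varepsilon^{-C}$, we can label its points by unit vectors $\xi(z)\in\mathbb R^{O(\ell)}$ at mutual distances at least 1.

Write $z=z_j(y)$. If $x\in\Omega$ is within $3h_j$ of a point $z'\in P_j$ with the color of $z$, that point is unique, and we set

$$T_j(x,y)=S(x,z')+\langle\nabla\varphi(z)-\nabla\varphi(y),x-z'\rangle+S(z,y)+4\kappa h_j^2|\xi(z')-\xi(z)|^2.$$

For all other $x$, set $T_j(x,y)=h_j^2/\kappa$.

For fixed $j$, all functions $T_j(\cdot,y)$ lie in one space of dimension $O(\ell)$. It is spanned by the constants and, for each color, the following functions of $x$, extended by zero: $1$, $S(x,z')$, and the coordinates of $x-z'$ and $\xi(z')$. Here we use $|\xi(z')-\xi(z)|^2=2-2\langle\xi(z'),\xi(z)\rangle$. Let $V$ be spanned by these $L+1$ spaces, $\varphi$, and the affine functions.

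If $|x-z|\le3h_j$, then (12) gives $T_j=S\le16\kappa h_j^2$. If $|x-z|>3h_j$, we claim that

$$h_j^2/\kappa\le T_j\le29\kappa h_j^2,\qquad T_j\le S/2.\tag{13}$$

When $z'$ exists, the four terms of $T_j$, divided by $\kappa h_j^2$, lie in $[0,9]$, $[-3,3]$, $[0,1]$ and $[4,16]$. Also $|x-y|\ge8\kappa h_j$, so $S\ge64\kappa h_j^2$. When $z'$ does not exist, $|x-y|\ge2h_j$ gives $S\ge4T_j$. This proves (13).

Since $T_0=S$ on $\Omega$, we obtain

$$S=\sum_{j<L}U_j+T_L,\qquad U_j=T_j-T_{j+1},\qquad0\le T_L\le\gamma.$$

*Generators for $U_j$.* If $|x-z_{j+1}(y)|\le3h_{j+1}$, then $|x-z_j(y)|\le3h_j$, so $U_j(x,y)=0$. At every other $x$, either $T_j=S$ or $T_j\ge h_j^2/\kappa=64\kappa h_{j+1}^2$. In both cases (13) gives $T_j\ge2T_{j+1}$. At these points,

$$c_1h_j^2\le U_j(x,y)\le Ch_j^2$$

for a constant $c_1>0$.

Group the points $y$ by the pair $(z_j(y),z_{j+1}(y))$. There are $O(r^2/h_j^2)$ groups. Within a group, the functions $U_j(\cdot,y)$ have a common zero set. They span a space of dimension at most 9, because each truncation is affine in the four parameters $\nabla\varphi(y)$ and $S(z,y)$. Let $v_i$ be an Auerbach basis of this span, and put $t=c_1h_j^2/9$.

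Cover the group's functions by $O(1)$ balls of radius $t$, each centered at one of these functions $f$. Each ball lies in the convex hull of the functions $f+t\sum_i\pm v_i$. These vanish on the common zero set, are nonnegative elsewhere, and are at most $Ch_j^2$. Take them as generators. Every $U_j(\cdot,y)$ is then a convex combination of generators of level $j$.

The generators of one level sum to at most $C(r^2/h_j^2)h_j^2=Cr^2$. This bound is independent of the level because the sphere is two-dimensional. All generators together therefore sum to at most

$$\varphi(o)/2+Cr+CLr^2.$$

On $\Omega$ we have $\varphi\ge\varphi(o)-Cr$, and $\varphi(o)=S(o,-o)/2\ge2/\kappa$. So the sum is at most $\varphi$ when the constant in $r=c/\sqrt\ell$ is small enough. □

The exponents in (1) are far apart, and our hard metrics come from counting rather than from a formula. We do not know whether a polylogarithmic bound as in Theorem 6.1 holds without ellipticity.
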